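# A SHORT PROOF OF THE WEAK CONVERGENCE OF TSENG'S ITERATES FOR PSEUDO-MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of a theorem of Yao, Li and Zhu: Tseng's iterates converge weakly to a solution of a solvable variational inequality in a Hilbert space. The operator is pseudo-monotone on the whole space, $L$-Lipschitz continuous, and demi-closed at zero along feasible sequences, and the step-sizes eventually stay in a compact subinterval of $(0,1/L)$. One fixed ball replaces the sequence of perturbed test points used in earlier proofs. As in the original proof, the Lipschitz inequality must be available when one of its two points is infeasible; an example shows that the theorem is false otherwise.

Keywords: variational inequality, pseudo-monotone operator, Tseng's method, weak convergence.

MSC2010: 47J20, 49J40, 65K15.

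## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $A:H\to H$ is an operator.

**Definition 1.1.** *We call $A$ monotone if $\langle Ay-Av,y-v\rangle\ge0$ for all $v,y\in H$, and pseudo-monotone if*

$$\langle Av,y-v\rangle\ge0\ \Longrightarrow\ \langle Ay,y-v\rangle\ge0,\quad \forall v,y\in H.$$

The variational inequality associated with $A$ and $C$ is the problem

$$\text{find } p\in C \text{ such that } \langle Ap,u-p\rangle\ge0,\ \forall u\in C. \tag{1}$$

Its solutions form the set $Sol(C,A)$.

Korpelevich's extragradient method [4] solves monotone Lipschitz problems of this type with two projections onto $C$ per iteration. Tseng [8] showed that one projection is enough, using the scheme

$$\begin{cases} y^n=P_C[x^n-\tau_nAx^n],\\ x^{n+1}=y^n+\tau_n(Ax^n-Ay^n).\end{cases} \tag{2}$$

For pseudo-monotone, Lipschitz and sequentially weakly continuous operators, weak convergence was proved by Vuong [9] for the extragradient method, and by Boţ, Csetnek and Vuong [1] for (2). Yao, Li and Zhu [10, Theorem 3.1] replaced weak continuity by the weaker condition (C3) below.

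The difficult step in these results is to show that weak cluster points solve (1). In [1, 10], as in [9], one chooses tolerances $\epsilon_i\to0$ and suitable indices $n_i$, and bounds the operator values away from zero. One then applies pseudo-monotonicity at moving points such as

$$u+\epsilon_i\frac{Ay^{n_i}}{\|Ay^{n_i}\|^2},$$

passes to the limit, and invokes the Minty-type lemma of Cottle and Yao [2]. In [10], operator values approaching zero form a separate case. The same construction, with further subcases, appears in the recent work [7, Lemma 4.3] on quasimonotone problems.

The aim of this note is to prove the theorem of [10] without this construction. If a weak cluster point is not a solution, then along a subsequence the half-spaces $\{v:\langle Ay^n,y^n-v\rangle\ge0\}$ all contain one fixed ball. This forces $Ay^n\to0$ along that subsequence, and (C3) gives a contradiction. The Lipschitz hypothesis of [10] needs a small correction, explained in Remark 3.1.

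The individual tools are classical. The descent estimate is Tseng's [8], moving along a segment is Minty's device [5], and the uniqueness argument is Opial's [6]. Placing a ball inside a half-space is familiar from subgradient methods for quasiconvex minimization; see Kiwiel [3]. Our contribution is the shorter proof obtained by using such a ball here.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $P_C$ for the metric projection onto $C$. A point $y\in C$ equals $P_C[x]$ exactly when

$$\langle x-y,y-u\rangle\ge0,\quad\forall u\in C. \tag{3}$$

Expanding the squares shows that, for $x,x',y,p\in H$,

$$2\langle x-x',y-p\rangle=\|x-p\|^2-\|x'-p\|^2-\|x-y\|^2+\|x'-y\|^2. \tag{4}$$

For $w,y,u\in H$ and $r>0$, the Cauchy–Schwarz inequality and its equality case give

$$\min_{\|v-u\|\le r}\langle w,y-v\rangle=\langle w,y-u\rangle-r\|w\|. \tag{5}$$

Beyond these facts, we use only that bounded sequences have weakly convergent subsequences and that $C$ is weakly closed.

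## 3. Main results

We work under the following conditions.

(C1): $A$ is pseudo-monotone on $H$.

(C2): There is $L>0$ such that $\|Ax-Ay\|\le L\|x-y\|$ for all $x\in H$ and $y\in C$.

(C3): If $\{u^n\}\subset C$, $u^n\rightharpoonup u$ and $\liminf_{n\to\infty}\|Au^n\|=0$, then $Au=0$.

Condition (C3) is property (P) of [10]. Condition (C2) holds for every operator that is $L$-Lipschitz on $H$, and it makes $A:H\to H$ continuous at each point of $C$.

**Remark 3.1.** In [10], $A$ is said to be $L$-Lipschitz "on $C$". The proof there applies the Lipschitz inequality to $x^n$ and $y^n$, although $x^n$ may lie outside $C$, and (C2) makes this use explicit. If the inequality is assumed only when both points lie in $C$, the theorem is false. Take

$$H=\mathbb R,\qquad C=[0,1],\qquad Ax=\max\{3-4x,\ 3-x,\ 2\}.$$

Since $A\ge2$, conditions (C1) and (C3) hold and $Sol(C,A)=\{0\}$. On $C$ we have $Ax=3-x$, which is $1$-Lipschitz. Yet for $\tau_n=1/2$ and $x^0=1$, scheme (2) gives $y^n=0$ for all $n$, while $x^n$ alternates between $1$ and $-1/2$.

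Given $x^0\in H$ and positive step-sizes $\tau_n$, we generate $\{x^n\}$ and $\{y^n\}$ by (2).

**Remark 3.2.** If $x^n=y^n$ for some $n$, then by (3) this point solves (1) and all later iterates equal it. Finite termination therefore needs no separate treatment.

**Theorem 3.1.** *Assume (C1)–(C3), $Sol(C,A)\neq\emptyset$ and $0<\liminf_{n\to\infty}\tau_n\le\limsup_{n\to\infty}\tau_n<1/L$. Then, for every $x^0\in H$, the sequence $\{x^n\}$ defined by (2) converges weakly to a point of $Sol(C,A)$.*

*Proof.* After discarding finitely many terms, we have $a\le\tau_n\le q/L$ with constants $a>0$ and $q<1$. By (2) and (C2), $\|x^{n+1}-y^n\|\le q\|x^n-y^n\|$. Since $x^n-\tau_nAx^n-y^n=x^n-x^{n+1}-\tau_nAy^n$, inequality (3) gives

$$\tau_n\langle Ay^n,y^n-u\rangle\le\langle x^n-x^{n+1},y^n-u\rangle,\quad\forall u\in C. \tag{6}$$

*Descent.* For $u=p\in Sol(C,A)$, the left side of (6) is nonnegative by (1) and (C1). Hence (4) yields

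$$(1-q^2)\|x^n-y^n\|^2\le\|x^n-p\|^2-\|x^{n+1}-p\|^2.$$

So $\|x^n-p\|$ converges for every solution $p$, and $x^n-y^n\to0$. It follows that $\{x^n\}$ and $\{y^n\}$ are bounded and that $x^n-x^{n+1}\to0$.

*Weak cluster points are solutions.* Let $x^{n_i}\rightharpoonup z$. Then $y^{n_i}\rightharpoonup z$, so $z\in C$. Suppose that $\langle Az,z-c\rangle>0$ for some $c\in C$. By continuity, we can fix $t\in(0,1)$ so small that the point $u=z+t(c-z)\in C$ satisfies

$$\lim_{i\to\infty}\langle Au,y^{n_i}-u\rangle=\langle Au,z-u\rangle=t\langle Au,z-c\rangle>0.$$

Since $\{y^n\}$ is bounded and $A$ is continuous at $u$, the difference

$$\langle Av,y^n-v\rangle-\langle Au,y^n-u\rangle=\langle Av-Au,y^n-v\rangle+\langle Au,u-v\rangle$$

tends to $0$ as $v\to u$, uniformly in $n$. Hence there are $r>0$ and $i_0$ such that $\langle Av,y^{n_i}-v\rangle>0$ whenever $\|v-u\|\le r$ and $i\ge i_0$. By (C1), $\langle Ay^{n_i},y^{n_i}-v\rangle\ge0$ for the same $v$ and $i$. Now (5) and (6) give, for $i\ge i_0$,

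$$r\|Ay^{n_i}\|\le\langle Ay^{n_i},y^{n_i}-u\rangle\le\frac1a\|x^{n_i}-x^{n_i+1}\|\,\|y^{n_i}-u\|\to0.$$

Thus $Az=0$ by (C3), which contradicts $\langle Az,z-c\rangle>0$. Therefore $z\in Sol(C,A)$.

*Uniqueness.* Let $z$ and $z'$ be weak cluster points of $\{x^n\}$. Both are solutions, so

$$\|x^n-z\|^2-\|x^n-z'\|^2=\langle 2x^n-z-z',z'-z\rangle$$

converges. Its limits along the two subsequences are $-\|z-z'\|^2$ and $\|z-z'\|^2$, whence $z=z'$. The bounded sequence $\{x^n\}$ thus has exactly one weak cluster point and converges weakly to it. □

**Remark 3.3.** We used (C2) only through the bound $\tau_n\|Ax^n-Ay^n\|\le q\|x^n-y^n\|$ and the continuity of $A:H\to H$ at points of $C$. The proof in [10] relies on both facts as well, in its inequalities (10) and (18). Also, (C3) was applied to the points $y^{n_i}$, which belong to $C$ as that condition requires.

The following known cases (see [1, 8]) include both corollaries of [10].

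**Corollary 3.1.** *Theorem 3.1 remains true if (C3) is replaced by either of these assumptions:*

(*i*) *$A$ is sequentially weakly continuous on $C$;*

(*ii*) *$A$ is monotone on $H$.*

*Proof.* We verify (C3). Let $\{u^n\}\subset C$ and $u^n\rightharpoonup u$, and pass to a subsequence with $Au^n\to0$. In case (i), $Au^n\rightharpoonup Au$, so $Au=0$. In case (ii), letting $n\to\infty$ in $\langle Av-Au^n,v-u^n\rangle\ge0$ gives $\langle Av,v-u\rangle\ge0$ for all $v\in H$. Taking $v=u-tAu$, dividing by $t>0$ and letting $t\to0$, we obtain $\|Au\|^2\le0$. □

## 4. Conclusions

Under (C1)–(C3), solvability and the step-size bounds, the weak convergence of Tseng's iterates follows from the single inequality (6). Tested at a solution, it gives descent. Tested at the centre of a fixed ball, it excludes weak cluster points that are not solutions. The proof needs no case distinction, sequence of tolerances, moving test points, lower bound on $\|Ay^n\|$, or auxiliary lemma on the dual problem. Condition (C3) enters only once, and we make no claim that it can be removed for general pseudo-monotone operators.
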